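# Continuous Monotone Complements for Generalized Mixed Equilibrium Problems in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the continuous monotone mapping $A$ of a generalized mixed equilibrium problem becomes a gradient when a suitable continuous monotone mapping $B$ is added. We prove that it does on every closed or open convex subset of $\mathbb R^d$. On open sets, if $A$ has local modulus of continuity $\omega$, then $B$ can be given the local modulus $\omega\log^7(e+1/\omega)$. For $d\ge2$, the logarithmic factor cannot be replaced by a constant unless $\omega(t)=O(t)$. Applications to resolvents and to differences of convex functions follow. An example shows that $B$ need not exist in an infinite-dimensional Hilbert space.

## 1. Introduction

Consider a nonempty convex subset $C$ of a real Banach space $E$, together with $f:C\times C\to\mathbb R$, $A:C\to E^*$, and $\varphi:C\to\mathbb R$. The generalized mixed equilibrium problem (see Peng and Yao [1]) asks for $\hat x\in C$ with

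$$f(\hat x,y)+\langle A\hat x,y-\hat x\rangle+\varphi(y)\ge\varphi(\hat x),\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{GMEP}(f,A,\varphi)$ for its solution set, and $\mathrm{MEP}(f,\varphi)$ when $A=0$.

For closed $C$ in a uniformly smooth and uniformly convex space, Cholamjiak, Suantai, and Cho [2] solved (1.1) by the Halpern-type iteration

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_{r_n}x_n\big).\tag{1.2}$$

Here $J$ is the duality mapping, $\Pi_C$ is the generalized projection, and $T_r$ is the resolvent of $(f,A,\varphi)$. They require $A$ to be continuous and monotone, $\varphi$ to be convex and lower semicontinuous, and $f$ to satisfy the conditions of Blum and Oettli [3]:

(A1) $f$ vanishes on the diagonal;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

(A4) each $f(x,\cdot)$ is convex and lower semicontinuous.

In the example of [2], $A$ is a gradient, so it can be absorbed into $\varphi$ without changing the iterates. In general, the circulation of $A$ prevents this. *Can that circulation always be cancelled by a second mapping satisfying the same hypotheses?*

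Call $B:C\to E^*$ a *complement* of $A$ if $B$ is continuous and monotone and

$$A+B=\nabla\psi\quad\text{on }C\tag{1.3}$$

for some $C^1$ function $\psi$ on an open set containing $C$. For monotone $A$, the function $\psi$ is then convex on $C$. An $L$-Lipschitz mapping in a Hilbert space has the complement $LI-A$. We know of no published existence theorem for general continuous, or even Hölder continuous, monotone mappings.

Two lines of earlier work are close to this question. Asplund [4] and Borwein and Wiersma [5] studied the opposite operation, in which a subdifferential is split off from a monotone operator (see also [6, 7]). The function $\psi$ also resembles a control function for a difference of convex functions [8, 9]. In that theory smoothness can be lost. Improving an example of Kopecká and Malý [10], Pavlica [11] found a $C^1$ difference of convex functions on $\mathbb R^2$ that is not a difference of $C^1$ convex functions. For (1.3), a nonsmooth convex $\psi$ with $\partial\psi-A$ monotone would not suffice, because $\partial\psi-A$ would not be an admissible mapping in [2].

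We prove the following.

1. Every continuous monotone mapping on a closed or open convex subset of $\mathbb R^d$ has a complement. On open sets, at most a logarithmic factor is lost in the local modulus of continuity (Theorem 3.3).
2. For $d\ge2$, some loss is unavoidable for every non-Lipschitz modulus (Theorem 3.5).
3. The restriction to finite dimensions cannot be dropped (Example 4.2).

The existence proof solves one quasilinear elliptic equation at each scale. The use of the convex function $H\mapsto\operatorname{tr}(SH^{-1})$ together with convexification of supersolutions comes from Alvarez, Lasry, and Lions [12]. We also use Stampacchia's truncation method and periodic mass transport, which Serre [13] applied to positive matrix fields under differential constraints.

## 2. Preliminaries and Lemmas

In finite dimensions, (1.3) does not depend on the norm, so we use the Euclidean norm $|\cdot|$. Lebesgue measure is also denoted by $|\cdot|$. Put $D^sF=(DF+DF^{\mathsf T})/2$. A continuous mapping $F$ on an open convex set is monotone if and only if the distribution $D^sF$ is a positive semidefinite measure. A convex function $u$ has an Alexandrov Hessian $\nabla^2u$ almost everywhere, and $D^2u\ge\nabla^2u\,dx$ (see [14]).

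A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We put

$$\widetilde\omega=\omega\log^7(e+1/\omega).\tag{2.1}$$

We write $F\in C^\omega_{\rm loc}$ if, on each compact subset of its domain, $|Fx-Fy|\le c\,\omega(|x-y|)$ for some $c$. The class $C^{\widetilde\omega}_{\rm loc}$ is defined likewise.

**Lemma 2.1** (see [15] and [2, Lemma 2.9]). *Suppose that $E$ is smooth, strictly convex, and reflexive, that $C$ is closed, and that $f,A,\varphi$ satisfy the hypotheses in Section 1. For $r>0$ and $x\in E$, exactly one point $z=T_rx\in C$ satisfies*

$$f(z,y)+\langle Az,y-z\rangle+\varphi(y)-\varphi(z)+\tfrac1r\langle Jz-Jx,y-z\rangle\ge0,\quad\forall y\in C.\tag{2.2}$$

*The fixed point set of $T_r$ is $\mathrm{GMEP}(f,A,\varphi)$.*

**Lemma 2.2** (see [16]). *A firmly nonexpansive mapping on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of the original range.*

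The next lemma adapts the classical proof of Kirszbraun's theorem [17, 2.10.43].

**Lemma 2.3.** *A continuous, strictly monotone mapping $F$ on a nonempty compact set $K\subset\mathbb R^d$ extends to a continuous monotone mapping on an open set containing $K$.*

*Proof.* On the compact set $Y=(I+F)K$, define $S(x+Fx)=x-Fx$. Then $S$ is contractive, that is, $|Sa-Sa'|<|a-a'|$ for $a\ne a'$.

Given $p\notin Y$, let $b$ minimize $\max_{a\in Y}|b-Sa|/|p-a|$, and let $\theta$ be the minimum. Suppose that $\theta\ge1$. By minimality, $b$ is a convex combination $\sum t_iSa_i$ with $t_i>0$, distinct $a_i$, and $|b-Sa_i|=\theta|p-a_i|>0$. There are at least two terms, so

$$\sum_i t_i|p-a_i|^2\le\frac12\sum_{i,j}t_it_j|Sa_i-Sa_j|^2<\frac12\sum_{i,j}t_it_j|a_i-a_j|^2\le\sum_i t_i|p-a_i|^2.$$

This is impossible. Hence $Sp=b$ gives a contractive extension.

Apply this step twice and then Kirszbraun's theorem. For any pair of distinct points, we obtain a nonexpansive extension to $\mathbb R^d$ that strictly contracts this pair and all nearby pairs. Countably many such extensions $S_j$ suffice for all pairs, so $\bar S=\sum_{j\ge1}2^{-j}S_j$ is contractive.

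By invariance of domain, $(I+\bar S)/2$ is a homeomorphism onto an open set containing $K$. The required extension is $\frac12(I-\bar S)\circ\big(\frac12(I+\bar S)\big)^{-1}$. □

**Lemma 2.4.** *If $\rho$ is locally bounded on an open convex set $\Omega\subset\mathbb R^d$, then some $\Theta\in C^2(\Omega)$ satisfies $D^2\Theta\ge\rho I$.*

*Proof.* Exhaust $\Omega$ by compact convex sets $K_j\subset\operatorname{int}K_{j+1}$. Each point $x$ of $L_j=K_{j+2}\setminus\operatorname{int}K_{j+1}$ lies outside some ball $\{|y-p|\le R\}$ containing $K_j$. The convex $C^2$ function $(|y-p|^2-R^2)_+^3$ vanishes on $K_j$ and has positive definite Hessian near $x$. A finite positive combination $\Theta_j$ of such functions satisfies $D^2\Theta_j\ge\rho I$ on $L_j$. Take the locally finite sum $\sum_j\Theta_j$ and add a large multiple of $|y|^2$. □

From now on, *periodic* means $\mathbb Z^d$-periodic, $\mathbb T=[0,1)^d$, and $q(x)=|x|^2/2$. Let $\mathcal P$ be the set of convex functions $u:\mathbb R^d\to\mathbb R$ such that $u-q$ is periodic.

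Call $m:\mathbb R^d\to\mathbb R^d$ *regular* if $m-I$ is smooth and periodic and $D^sm$ is everywhere positive definite. For such $m$ and $\lambda>0$, let $\mathcal P(m,\lambda)$ consist of all $u\in\mathcal P$ with

$$\nabla^2u>0,\qquad\operatorname{tr}\big(D^sm\,(\nabla^2u)^{-1}\big)\le\lambda\quad\text{a.e.}\tag{2.3}$$

*Remark 2.5.* We shall use three elementary facts.

1. For $u\in\mathcal P$, the partial derivatives of $u-q$ lie in $[-\frac12,\frac12]$, and $\partial u(x+n)=\partial u(x)+n$ for $n\in\mathbb Z^d$.
2. If $z-q$ is continuous and periodic, then the Legendre transform $z^*$ belongs to $\mathcal P$.
3. For $S\ge0$, the function $H\mapsto\operatorname{tr}(SH^{-1})$ is convex and nonincreasing on positive definite matrices. Thus $\mathcal P(m,\lambda)$ is convex. Moreover, (2.3) implies $\lambda\nabla^2u\ge D^sm$.

The following is a special case of periodic mass transport. We include its short proof.

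**Lemma 2.6** (see [18]). *Let $x_1,\dots,x_N\in\mathbb T$ be distinct, and let $\mu_i>0$ have sum $1$. There exist $g\in\mathcal P$ and convex sets $Y_i\subset\partial g(x_i)$ with $|Y_i|=\mu_i$.*

*Proof.* For $c\in\mathbb R^N$, define $G_c\in\mathcal P$ by

$$G_c(y)=\max_{i,\ n\in\mathbb Z^d}\{\langle y,x_i+n\rangle-q(x_i+n)-c_i\}.$$

The continuous function $c\mapsto\int_{\mathbb T}(G_c-q)+\sum\mu_ic_i$ is unchanged when a common constant is added to the $c_i$. It is at least $\sum\mu_ic_i-\min_ic_i-d/8$, so it attains its minimum. Its $i$th partial derivative is $\mu_i-|Y_i|$, where $Y_i$ is the set on which $(i,0)$ attains the maximum. Take $g=G_c^*$ at a minimizer. □

**Lemma 2.7.** *Let $m$ be regular and $w\in\mathcal P$. Let $\beta:\mathbb R\to\mathbb R$ be bounded, Lipschitz, and strictly increasing, with $d\in\beta(\mathbb R)$. Then there is $z\in C^2(\mathbb R^d)$ such that $z-q$ is periodic and*

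$$\operatorname{div}m(\nabla z)=\beta(z-w).\tag{2.4}$$

*Proof.* The operator $\zeta\mapsto-\operatorname{div}(m(y+\nabla\zeta)-y)$ is Lipschitz and strongly monotone from the periodic $H^1$ functions of mean zero to their dual. It therefore has a Lipschitz inverse.

For periodic $v\in L^2(\mathbb T)$, there is a unique constant $c(v)$ for which $\beta(q+v+c(v)-w)$ has mean $d$, and $c(v)$ is continuous in $v$. Let $\zeta(v)$ be the solution of mean zero of

$$\operatorname{div}m(\nabla q+\nabla\zeta)=\beta(q+v+c(v)-w).$$

The map $v\mapsto\zeta(v)$ is continuous on $L^2$, and its range is bounded in $H^1$. Schauder's fixed point theorem gives a weak solution $z$ of (2.4).

Difference quotients give $z\in H^2_{\rm loc}$ and

$$\operatorname{div}\big(Dm(\nabla z)\nabla\partial_iz\big)=\partial_i\big(\beta(z-w)\big).$$

The coefficients are bounded and uniformly elliptic, and $\beta(z-w)$ is bounded. The De Giorgi–Nash theorem makes $\partial_iz$ locally Hölder continuous. The coefficients and $\beta(z-w)$ are then Hölder continuous, so Schauder theory in divergence form gives $\partial_iz\in C^1$ (see [19, Sections 8.9 and 8.11]). □

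## 3. Main Results

We first transfer condition (2.3) from one mapping to a nearby one. The increase in $\lambda$ can be made small, which will allow us to repeat the step infinitely often.

**Proposition 3.1.** *Let $m,m'$ be regular, and suppose that $\kappa>0$ satisfies*

$$\langle m(p)-m'(p'),p-p'\rangle\ge-\kappa,\quad\forall p,p'\in\mathbb R^d.\tag{3.1}$$

*Let $u\in\mathcal P(m',\lambda)\cap C^2$, $\eta>0$, and $0<\gamma<1$. Put $\Lambda=\lambda/(1-\gamma)+2\eta$. Then there are $g\in\mathcal P$ and $\tilde u\in\mathcal P(m,\Lambda)$ such that*

$$0\le(1-\gamma)u+\gamma g-\tilde u\le\frac\kappa\eta\Big(3+d\log\frac1\gamma\Big).\tag{3.2}$$

*Proof.* Put $\lambda'=\lambda/(1-\gamma)$, $\tau=\kappa/\eta$, and $\delta=\tau(2+d\log(1/\gamma))$. Let $\mathcal V$ be the set of nonnegative functions of the form $(1-\gamma)u+\gamma g-\tilde u$, where $g\in\mathcal P$ and $\tilde u\in\mathcal P(m,\Lambda)$. This set is convex, and its members are periodic and $\sqrt d$-Lipschitz.

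We claim that, for any $x_i,\mu_i$ as in Lemma 2.6, some $v\in\mathcal V$ satisfies

$$\sum_i\mu_iv(x_i)\le\delta.\tag{3.3}$$

Suppose this is known, and fix a finite subset of $\mathbb T$. Some $v\in\mathcal V$ is less than $\delta+\tau/2$ on that subset. Otherwise, separation from an open orthant would give a probability vector whose positive entries contradict (3.3). Taking the subset sufficiently fine proves (3.2).

To prove the claim, take $g$ and $Y_i$ from Lemma 2.6, and put

$$U=(1-\gamma)u+\gamma g,\qquad w=U^*.$$

By continuity, $u$ is strongly convex and satisfies (2.3) for $m'$ everywhere. Hence $\nabla w$ is Lipschitz. For almost every $y$, set $P=D^2w(y)$ and $H=(1-\gamma)D^2u(\nabla w(y))$. With $x=\nabla w(y)$ and $x'=\nabla w(y')$, monotonicity of $\partial g$ gives

$$\langle y'-y,x'-x\rangle\ge(1-\gamma)\langle\nabla u(x')-\nabla u(x),x'-x\rangle.$$

Letting $y'\to y$ yields $P\ge PHP$, and so $0\le P\le H^{-1}$. Consequently,

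$$\operatorname{div}m'(\nabla w)\le\lambda',\qquad\operatorname{div}m(\nabla w)\ge0\quad\text{a.e.}\tag{3.4}$$

The first divergence has mean $d$, so $d\le\lambda'<\Lambda$.

Choose $\beta(t)=\Lambda\tanh(Lt)$, with $L$ so large that $\beta(\tau)\ge\lambda'+\eta$. Let $z$ solve (2.4), and put $h=z-w$. Integration by parts and monotonicity give

$$\int_{\mathbb T}\big(\operatorname{div}m(\nabla w)-\beta(h)\big)(-h)_+\le0.$$

The integrand is positive almost everywhere on $\{h<0\}$. Thus $h\ge0$.

Put $G(t)=\int_{\mathbb T}(h-t)_+$. For $t\ge\tau$, (3.4) and (3.1) give

$$\begin{aligned}\eta G(t)&\le\int_{\mathbb T}\operatorname{div}\big(m(\nabla z)-m'(\nabla w)\big)(h-t)_+\\&=-\int_{\mathbb T\cap\{h>t\}}\langle m(\nabla z)-m'(\nabla w),\nabla z-\nabla w\rangle\\&\le\kappa\,|\mathbb T\cap\{h>t\}|.\end{aligned}\tag{3.5}$$

Hence $G(\tau)\le\tau$ and $G\le-\tau G'$ almost everywhere on $(\tau,\infty)$. Therefore

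$$G(\delta-\tau)\le\tau\gamma^d.\tag{3.6}$$

Now set $\tilde u=z^*$. Then $\tilde u\in\mathcal P$ and $\tilde u\le U$. Let $x$ be a point where $\tilde u$ has an Alexandrov Hessian, and let $y$ maximize $\langle x,\cdot\rangle-z$. Then $\nabla z(y)=x$ and $\nabla\tilde u(x)=y$. Expanding the inequality

$$\tilde u(x+t\xi)+z(y+t\nu)\ge\langle x+t\xi,y+t\nu\rangle$$

to second order gives

$$\langle\nabla^2\tilde u(x)\xi,\xi\rangle+\langle D^2z(y)\nu,\nu\rangle\ge2\langle\xi,\nu\rangle,\quad\forall\xi,\nu.$$

Thus $\nabla^2\tilde u(x)$ is positive definite, and its inverse is at most $D^2z(y)$. It follows that

$$\operatorname{tr}\big(D^sm(x)(\nabla^2\tilde u(x))^{-1}\big)\le\operatorname{div}m(\nabla z)(y)\le\Lambda.$$

So $v=U-\tilde u$ belongs to $\mathcal V$.

Finally, let $Z_i=(1-\gamma)\nabla u(x_i)+\gamma Y_i\subset\partial U(x_i)$. Then $|Z_i|=\gamma^d\mu_i$. The sets $Z_i+n$, $n\in\mathbb Z^d$, are pairwise disjoint, because $\nabla w=x_i+n$ on $Z_i+n$. For $y\in Z_i$, we have $U(x_i)=\langle x_i,y\rangle-w(y)$, and hence $v(x_i)\le h(y)$. By (3.6),

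$$\sum_i\mu_iv(x_i)\le\gamma^{-d}\sum_i\int_{Z_i}h\le\delta-\tau+\gamma^{-d}G(\delta-\tau)\le\delta.$$

This is (3.3). □

**Proposition 3.2.** *Let $m\in C^\omega_{\rm loc}(\mathbb R^d)$ be monotone, with $m-I$ periodic. Then there are $\lambda>0$ and $u\in C^1(\mathbb R^d)$ such that $\lambda\nabla u-m$ is monotone and $\nabla u\in C^{\widetilde\omega}_{\rm loc}$.*

*Proof.* We may assume $\omega(1)=1$. The letter $c$ denotes constants depending only on $d,m,\omega$. Define $r_k$ by $\omega(r_k)=2^{-k}$ for $k\ge0$. By concavity, $2^kr_k$ is nonincreasing.

*Step 1: approximation of $m$.* Let $\rho_k$ be the probability density proportional to $\exp(-\sqrt{1+|x/r_k|^2})$, and put $m_k=m*\rho_k$. Then $m_k\to m$ uniformly. The measure $D^sm$ is positive semidefinite and periodic with mean $I$, so $m_k$ is regular. Since $|\nabla\log\rho_k|\le1/r_k$,

$$D^sm_k(x)\le e^{|x-y|/r_k}D^sm_k(y).\tag{3.7}$$

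Let $X,Y$ be independent random vectors with densities $\rho_k,\rho_{k-1}$. Both have mean zero. Averaging the monotonicity inequality at $p+X$ and $p'+Y$ gives

$$\begin{aligned}\langle m_k(p)-m_{k-1}(p'),p-p'\rangle&\ge-\mathbb E\langle m(p+X)-m(p),X\rangle-\mathbb E\langle m(p'+Y)-m(p'),Y\rangle\\&\ge-c\,2^{-k}r_{k-1}.\end{aligned}\tag{3.8}$$

Here we used $|m(p+x)-m(p)|\le c(1+|x|/r)\omega(r)$ for $0<r\le1$.

*Step 2: the iteration.* Start with $u_0=q$ and $\lambda_0=\max\operatorname{div}m_0$. For $k\ge1$, put

$$\eta_k=k^{-4/3},\qquad\gamma_k=2^{-k},\qquad s_k=\eta_kr_k.$$

Given a smooth $u_{k-1}\in\mathcal P(m_{k-1},\lambda_{k-1})$, apply Proposition 3.1 with (3.8). We obtain $g_k$ and $\tilde u_k$ with

$$b_k:=\tilde u_k-u_{k-1}=\gamma_k(g_k-u_{k-1})-v_k,\qquad0\le v_k\le\delta_k:=c\,2^{-k}r_{k-1}k^{7/3}.\tag{3.9}$$

Set $u_k=\tilde u_k*\theta_{s_k}$, where $\theta_s$ is a standard even mollifier supported in $\{|x|\le s\}$. We have $D^2u_k\ge(\nabla^2\tilde u_k)*\theta_{s_k}$. Remark 2.5(3), Jensen's inequality, and (3.7) show that $u_k\in\mathcal P(m_k,\lambda_k)$, where

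$$\lambda_k=e^{\eta_k}\Big(\frac{\lambda_{k-1}}{1-\gamma_k}+2\eta_k\Big).$$

Since $\sum(\eta_k+\gamma_k)<\infty$, the number $\lambda=\sup_k\lambda_k$ is finite. Each $\lambda\nabla u_k-m_k$ is monotone.

*Step 3: equicontinuity.* Put $H_k=\sup\|D^2u_k\|$ and $a_k=\operatorname{Lip}(b_k)$. The function $b_k+H_{k-1}q$ is convex. At a point where $b_k$ is differentiable, (3.9) therefore gives, for $|\nu|=1$ and $t>0$,

$$t\langle\nabla b_k(x),\nu\rangle\le b_k(x+t\nu)-b_k(x)+\tfrac12H_{k-1}t^2\le c\gamma_kt+\delta_k+\tfrac12H_{k-1}t^2.$$

Optimizing in $t$, and using $u_k=(u_{k-1}+b_k)*\theta_{s_k}$, we obtain

$$a_k\le c\gamma_k+\sqrt{2\delta_kH_{k-1}},\qquad H_k\le H_{k-1}+c\,a_k/s_k.\tag{3.10}$$

Let $h_k=\max\{1,2^kr_kH_k\}$. Then (3.10) implies

$$a_k\le c\,2^{-k}k^{7/6}\sqrt{h_{k-1}},\qquad h_k\le h_{k-1}+c\,k^{5/2}\sqrt{h_{k-1}}.$$

Thus $\sqrt{h_k}\le\sqrt{h_{k-1}}+ck^{5/2}$, which yields $h_k\le c(k+1)^7$ and $a_k\le c\,2^{-k}k^5$.

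Convolution does not increase a modulus of continuity. Hence, for $n\ge k$ and $|x-y|\le r_k$,

$$|\nabla u_n(x)-\nabla u_n(y)|\le r_kH_k+2\sum_{j>k}a_j\le c\,2^{-k}(k+1)^7.\tag{3.11}$$

By Remark 2.5(1) and the Arzelà–Ascoli theorem, a subsequence of $\nabla u_n$ converges uniformly to a continuous gradient $\nabla u$. The mapping $\lambda\nabla u-m$ is monotone. Applying (3.11) with $r_{k+1}<|x-y|\le r_k$ gives $\nabla u\in C^{\widetilde\omega}_{\rm loc}$. □

**Theorem 3.3.** *Let $C\subset\mathbb R^d$ be a nonempty convex set that is closed or open. Every continuous monotone mapping $A:C\to\mathbb R^d$ has a complement $B$. If $C$ is open and $A\in C^\omega_{\rm loc}$ for a modulus $\omega$, then $B$ can be chosen in $C^{\widetilde\omega}_{\rm loc}$.*

*Proof.* Put $\Omega=C$ if $C$ is open, and $\Omega=\mathbb R^d$ otherwise.

Fix $x_0\in C$. There are a ball $D$ centered at $x_0$, of radius less than $1/2$, and a continuous monotone $F$ on $D$ that equals $A+I$ on $C\cap D$. This is immediate for open $C$. For closed $C$, apply Lemma 2.3 to $A+I$ on $C\cap\{|x-x_0|\le1\}$.

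Choose $0\le\chi\in C_c^\infty(D)$ equal to $1$ on a smaller concentric ball $D'$. Let $b$ be the periodic extension of $\chi F$. The product rule gives $D^sb\ge-LI$ for some $L>0$. So $m=I+b/L$ is monotone. It is uniformly continuous and therefore has a modulus, which we take to be $\omega$ under the additional hypothesis. With $\lambda,u$ from Proposition 3.2, the mapping $L\lambda\nabla u-A$ is monotone on $C\cap D'$.

We can thus cover $\Omega$ by balls $D_j$ and choose $\psi_j\in C^1(\mathbb R^d)$ such that $\nabla\psi_j-A$ is monotone on $C\cap D_j$. For balls missing $C$, take $\psi_j=0$. Let $\{\chi_j\}$ be a subordinate, locally finite, smooth partition of unity. Apply Lemma 2.4 to

$$\rho=\sum_j\big(2|\nabla\chi_j||\nabla\psi_j|+|\psi_j|\,\|D^2\chi_j\|\big),$$

and put $\psi=\Theta+\sum_j\chi_j\psi_j$. On any segment $x+t\nu$ in $C$, with $|\nu|=1$, the product rule gives, in distributions,

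$$\frac{d^2}{dt^2}\psi(x+t\nu)\ge\sum_j\chi_j(x+t\nu)\frac{d^2}{dt^2}\psi_j(x+t\nu)\ge\frac d{dt}\langle A(x+t\nu),\nu\rangle.$$

Hence $B=\nabla\psi-A$ is a complement. Under the additional hypothesis, every $\nabla\psi_j$ lies in $C^{\widetilde\omega}_{\rm loc}$, and so does $B$. □

We next show that $\widetilde\omega$ cannot be replaced by $\omega$. Fix an open disc $D\subset\mathbb R^2$ and a modulus satisfying

$$\lim_{t\downarrow0}\omega(t)/t=\infty.\tag{3.12}$$

Write $[F]=\sup|Fx-Fy|/\omega(|x-y|)$, where the supremum is over distinct points of the domain of $F$. Let $\mathcal X$ be the set of monotone mappings $m:\mathbb R^2\to\mathbb R^2$ with $[m]\le1$.

Let $\mathcal X_0$ consist of the smooth Lipschitz members of $\mathcal X$ with $D^sm>0$ and $[m]<1$. This set is dense in $\mathcal X$ for locally uniform convergence: mollify, multiply by a number slightly less than $1$, and add a small multiple of $x/\sqrt{1+|x|^2}$.

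Finally, let $\Gamma_K$ be the set of gradients $G$ on $D$ that vanish at its center and satisfy $[G]\le K$. It is compact for uniform convergence.

**Proposition 3.4.** *Assume (3.12). For every $K>0$ there is $\varepsilon>0$ with the following property. Given $m\in\mathcal X_0$ and distinct $x,y\in D$, there are $m_n\in\mathcal X$ converging uniformly to $m$ such that, whenever $G_n\in\Gamma_K$ and $G_n-m_n$ is monotone on $D$, every cluster point $G$ of $\{G_n\}$ satisfies*

$$\langle Gx-Gy,x-y\rangle\ge(1+\varepsilon)\langle m(x)-m(y),x-y\rangle.\tag{3.13}$$

*Proof.* Choose orthonormal coordinates $(s,t)$ with $y=(0,0)$ and $x=(L,0)$, where $L>0$. Superscripts denote components. Put

$$p(s)=\partial_1m^1(s,0)>0,\qquad Q=\int_0^Lp,\qquad\Phi(s)=\int_0^s\sqrt p.$$

Choose $\rho\in C_c^\infty(0,L)$ with $0\le\rho\le1$ and $W:=\frac12\int\rho^2p\ge Q/4$. Fix, independently of all the data, a nonzero $\sigma\in C_c^\infty(-1,1)$ with $|\sigma|,|\sigma'|\le1$, and put $b=\int\sigma^2$.

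For small $\delta>0$, set $a=\omega(\delta)/32$ and $\ell=\sqrt{a\delta}$, and define

$$\chi=\rho(s)\,\sigma(t/\delta)\sin(\Phi(s)/\ell),\qquad V=a\big(4\arctan(t/\delta)+\chi\big),\qquad m_\delta=m+(0,V).\tag{3.14}$$

As $\delta\to0$, we have $m_\delta\to m$ uniformly, $a/\delta\to\infty$, and $\delta/\ell\to0$.

We first check that $m_\delta\in\mathcal X$ for small $\delta$. Outside $R=(0,L)\times(-\delta,\delta)$, we have $D^sm_\delta\ge D^sm$. On $R$, the entries of $S=D^sm_\delta$ satisfy

$$S_{11}=p+O(\delta),\qquad S_{22}\ge a/\delta,\qquad|S_{12}|\le\tfrac12\sqrt{pa/\delta}+O(1).$$

Thus $m_\delta$ is monotone. Also $|V|\le8a$ and $|\nabla V|\le6a/\delta$, so

$$|V(\xi)-V(\xi')|\le\tfrac12\omega\big(\min\{\delta,|\xi-\xi'|\}\big).$$

By (3.12), there is $r_0>0$ with $\operatorname{Lip}(m)r\le\omega(r)/2$ for $r\le r_0$. Considering distances below and above $r_0$ separately, we get $[m_\delta]\le1$ once $\omega(\delta)\le(1-[m])\omega(r_0)$.

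Take a sequence of such $\delta$ tending to $0$, with $\overline R\subset D$. Suppose that $G_\delta\in\Gamma_K$, that $N=G_\delta-m_\delta$ is monotone, and that $G_\delta\to G$ along a subsequence. Write $D^sN=(\nu_{ij})$ and $\operatorname{curl}F=\partial_1F^2-\partial_2F^1$. Since $G_\delta$ is a gradient,

$$2\nu_{12}-2\partial_2N^1=\operatorname{curl}N=-\operatorname{curl}m-a\,\partial_1\chi.$$

Testing against $\partial_1\chi$ gives

$$a\int(\partial_1\chi)^2=2\int\partial_2\chi\,d\nu_{11}-2\int\partial_1\chi\,d\nu_{12}+\int\chi\,\partial_1\operatorname{curl}m.\tag{3.15}$$

The last term is $O(\delta)$.

Put $F_\delta=\ell\,(\rho\sin(\Phi/\ell))'$ and $W_\delta=\int_0^LF_\delta^2$. The left side of (3.15) equals $bW_\delta$, and $W_\delta\to W$ by the Riemann–Lebesgue lemma. Moreover,

$$X_\delta:=\frac{\nu_{11}(R)}\delta=\frac1\delta\int_{-\delta}^\delta\big(N^1(L,t)-N^1(0,t)\big)\,dt\longrightarrow X:=2\big(G^1(x)-G^1(y)-Q\big).$$

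We have $|\int\partial_2\chi\,d\nu_{11}|\le X_\delta$. Since $(\nu_{ij})\ge0$ and $[N]\le K+1$, the Cauchy–Schwarz inequality gives

$$\Big|\int\partial_1\chi\,d\nu_{12}\Big|^2\le\frac{\delta X_\delta}{\ell^2}\int_0^LF_\delta(s)^2\big(N^2(s,\delta)-N^2(s,-\delta)\big)\,ds\le64(K+1)X_\delta W_\delta.$$

Passing to the limit in (3.15), we obtain

$$bW\le2X+16\sqrt{(K+1)XW}.$$

Hence $X\ge c_KW\ge c_KQ/4$, where $c_K>0$ depends only on $K$. This is (3.13) with $\varepsilon=c_K/8$. □

**Theorem 3.5.** *Let $d\ge2$, and let $\omega$ be a modulus satisfying (3.12). There is a monotone $A:\mathbb R^d\to\mathbb R^d$ with $|Ax-Ay|\le\omega(|x-y|)$ that has no complement of class $C^\omega_{\rm loc}$ on any open ball.*

*Proof.* First let $d=2$. For an open disc $D$ and $m\in\mathcal X$, put

$$k_D(m)=\inf\{K:\ G-m\text{ is monotone on }D\text{ for some }G\in\Gamma_K\}.$$

The infimum is attained when it is finite. Suppose that $K=\sup_{\mathcal X}k_D$ is finite. Since $\mathcal X$ contains strictly monotone mappings, $K>0$. Take $\varepsilon$ from Proposition 3.4.

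We claim that, for every finite family of pairs in $D$ and every $m\in\mathcal X$, there is $G\in\Gamma_K$ such that $G-m$ is monotone and (3.13) holds for all pairs in the family. For the empty family, this follows from the definition of $K$.

Assume the claim for one family, and add a pair. If $m\in\mathcal X_0$, take $m_n$ from Proposition 3.4 for the new pair, and choose $G_n$ by the induction hypothesis for $m_n$. Any cluster point of $\{G_n\}$ has all the required properties. Density of $\mathcal X_0$ and compactness of $\Gamma_K$ extend this conclusion to every $m\in\mathcal X$. The claim follows.

By compactness once more, every $m\in\mathcal X$ admits $G\in\Gamma_K$ satisfying (3.13) for all pairs. Thus $k_D(m)\le K/(1+\varepsilon)$ for every $m$, a contradiction. So $\sup_{\mathcal X}k_D=\infty$.

Let $\{D_j\}$ list each rational disc infinitely often. Choose $m_j\in\mathcal X$ with $m_j(0)=0$ and $k_{D_j}(m_j)>4^j$, and put $A=\sum_{j\ge1}2^{-j}m_j\in\mathcal X$.

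A complement of class $C^\omega_{\rm loc}$ would give a rational disc $D$ and a gradient $G$ on it with $[G]<\infty$ and $G-A$ monotone. Then $2^jG-m_j$ is monotone on $D$. Hence $4^j<2^j[G]$ for infinitely many $j$, which is impossible.

For $d>2$, use $x\mapsto(A(x_1,x_2),0,\dots,0)$. On any plane parallel to the first two axes, the first two components of a complement would form a planar complement. □

The two theorems have the following consequences.

**Corollary 3.6.** *Let $C\subset\mathbb R^d$ be nonempty, open, and convex, with $d\ge2$, and let $\omega$ be a modulus. Every monotone mapping on $C$ of class $C^\omega_{\rm loc}$ has a complement in the same class if and only if $\omega(t)=O(t)$.*

*For $0<\alpha<1$, every locally $\alpha$-Hölder monotone mapping on $C$ has a complement that is locally Hölder of every order less than $\alpha$. The order $\alpha$ cannot always be attained.*

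*Proof.* If $A$ is locally Lipschitz, Lemma 2.4 gives $\Theta\in C^2$ with $D^2\Theta\ge D^sA$, and we take $B=\nabla\Theta-A$. If $\omega(t)$ is not $O(t)$, concavity gives (3.12). The remaining assertions follow from Theorems 3.3 and 3.5. □

**Corollary 3.7.** *Let $C$ be a nonempty closed convex subset of a finite-dimensional, smooth, strictly convex space $E$, and let $A:C\to E^*$ be continuous and monotone. There are a continuous monotone $B:C\to E^*$ and a continuous convex $\psi:C\to\mathbb R$ with the following property. For every $f$ satisfying (A1)–(A4) and every lower semicontinuous convex $\varphi:C\to\mathbb R$, the triples $(f,A+B,\varphi)$ and $(f,0,\varphi+\psi)$ have the same resolvents. In particular, they generate the same sequences (1.2), and*

$$\mathrm{GMEP}(f,A+B,\varphi)=\mathrm{MEP}(f,\varphi+\psi).$$

*Proof.* Take $B,\psi$ from Theorem 3.3. Since $\psi(y)-\psi(z)\ge\langle(A+B)z,y-z\rangle$, a solution of (2.2) for the first triple also solves it for the second. Now apply Lemma 2.1. □

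The last corollary identifies what fails in Pavlica's example [11].

**Corollary 3.8.** *A $C^1$ function $g$ on an open convex subset of $\mathbb R^d$ is a difference of two $C^1$ convex functions if and only if $\nabla g$ is a difference of two continuous monotone mappings.*

*Proof.* Necessity is clear. If $\nabla g=A_1-A_2$, choose a complement $B$ with $A_2+B=\nabla\psi$. Then $\nabla(g+\psi)=A_1+B$ is monotone, and $g=(g+\psi)-\psi$. □

## 4. Examples

The first example gives an explicit complement of a non-Lipschitz mapping. The second shows the role of the dimension.

*Example 4.1.* Let $C=[0,1]\times[-1,1]$, $h(t)=|t|^{3/2}$, and $A(s,t)=(-h(t),\,sh'(t))$. Find a complement of $A$.

*Solution.* We have $D^sA=\operatorname{diag}(0,sh''(t))\ge0$. This matrix is unbounded, so no quadratic $\psi$ works. Put $B(s,t)=(h(t),(1-s)h'(t))$. Then $D^sB=\operatorname{diag}(0,(1-s)h''(t))\ge0$, and $A+B=\nabla\psi$ for $\psi(s,t)=h(t)$.

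*Example 4.2.* There is a monotone mapping on $\ell^2$, Hölder continuous of every order less than $1$, that has no complement on any ball centered at the origin.

*Solution.* In $\mathbb R^n$, consider all pairs

$$z=(\epsilon_1,\dots,\epsilon_{k-1},\epsilon_k/2,0,\dots,0),\qquad\xi=\epsilon_ke_k,$$

where $1\le k\le n$ and $\epsilon_i=\pm1$. They form a monotone set. Indeed, if $k<k'$, then $\langle\xi',z'-z\rangle=\frac12$ and $\langle\xi,z-z'\rangle\ge-\frac12$. If $k=k'$, then $\langle\xi-\xi',z-z'\rangle=(\epsilon_k-\epsilon_k')^2/2$.

Thus $z+\xi/4\mapsto\xi/4$ is firmly nonexpansive. Lemma 2.2 gives a monotone, $4$-Lipschitz mapping $F_n$ on $\mathbb R^n$ with $|F_n|\le1$ and $F_n(z+\xi/4)=\xi$.

Suppose that $\nabla\psi-F_n$ is monotone on $[-1,1]^n$. At $x=(\epsilon_1,\dots,\epsilon_{k-1},0,\dots,0)$,

$$\frac{\psi(x+e_k)+\psi(x-e_k)}2-\psi(x)\ge\frac12\int_0^1\langle F_n(x+te_k)-F_n(x-te_k),e_k\rangle\,dt\ge\frac14,$$

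because the integrand is nonnegative and is at least $2$ for $t\ge3/4$. Choosing the signs successively gives a vertex $v$ with $\psi(v)-\psi(0)\ge n/4$. Hence

$$\max_{[-1,1]^n}|\nabla\psi|\ge\sqrt n/4.\tag{4.1}$$

Write $\ell^2=\bigoplus_{j\ge1}\mathbb R^{16^j}$, and define $(Ax)_j=j4^{-j}F_{16^j}(j4^jx_j)$. This mapping is monotone. For $0<\alpha<1$,

$$\|Ax-Ay\|\le4\|x-y\|^\alpha\sum_{j\ge1}j^{1+\alpha}4^{-(1-\alpha)j}.$$

Suppose that $A$ has a complement near $0$, with potential $\psi$. Rescaling (4.1) in the $j$th block gives $\sup_{\|x\|\le1/j}\|\nabla\psi(x)\|\ge j/4$ for all large $j$. This contradicts the continuity of $\nabla\psi$ at $0$.

## 5. Conclusion

In finite dimensions, every mapping $A$ admitted in [2] can be completed to a gradient by another admitted mapping, after which the sum can be absorbed into $\varphi$. On open sets, the completion preserves the local modulus of continuity up to a logarithmic factor. In dimension at least two, the Lipschitz modulus is the only one that can always be preserved up to a constant.

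*Remark 5.1.* We do not claim that the exponent $7$ in (2.1) is optimal, since Theorem 3.5 excludes only a bounded factor. At the boundary of a closed set, we have proved continuity of the complement but no estimate of its modulus.
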